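# The exact constant in adaptive pointwise drift estimation for reversible and nonreversible diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract** The drift of a stationary diffusion in $\mathbb R^d$ is to be estimated at a point when its Sobolev smoothness is unknown. We determine the exact asymptotic adaptive risk. For reversible diffusions and $d\ge2$, it is strictly smaller than the value given by Strauch (2016). For Kolmogorov diffusions under squared Euclidean loss, it is smaller by a factor of at least $d^{2-d/(2\beta)}>d$, where $\beta$ is the smoothness. The exact risk is also found for nonreversible diffusions and for every power $p\ge1$ of every seminorm. For given $p$, one estimator with a fixed kernel attains all these constants. It does not need to know whether the process is reversible, and polynomial mixing suffices.

**Keywords** Ergodic diffusion · Reversibility · Sharp adaptivity · Pointwise risk · Optimal recovery

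**Mathematics Subject Classification** 62M05 · 62G05 · 62G20

## 1 Introduction and motivation

A stationary diffusion on the line is always reversible. In higher dimensions, reversibility is a strong restriction, because it makes the $d$ components of the drift derivatives of a single function. The increments of one coordinate then carry information about the drift of the others. This information does not change the rate at which the drift can be estimated, but an exact description of the risk has to account for it.

We observe a path $(X_t)_{0\le t\le T}$ of the stationary solution of

$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma\,\mathrm dW_t. \tag{1.1}
$$

Here $W$ is a $d$-dimensional Brownian motion, $\sigma$ is a known invertible matrix, and $a=\sigma\sigma^\top$. Let $\rho_b$ be the invariant density and $g_b=b\rho_b$. Our aim is to find the exact adaptive risk for estimating $g_b(x_0)$ and $b(x_0)$ at a given point $x_0$.

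The closest earlier work is Strauch [21]. It treats reversible diffusions which satisfy a spectral gap inequality, a Bernstein-type inequality and a bound on the transition density. The components of $g_b$ lie in a Sobolev ball of unknown order $\beta>d/2$ and radius $L$, and $\rho_b$ lies in a ball of order $\beta+1$ and radius $L'$. Put

$$
\theta=\frac d{2\beta},\qquad c_\beta^2=\frac{1}{\theta^{\theta}(1-\theta)^{1-\theta}(2\pi)^d}\int_{\mathbb R^d}\frac{\mathrm d\lambda}{1+|\lambda|^{2\beta}}. \tag{1.2}
$$

For Kolmogorov diffusions, meaning reversible ones with $\sigma=\sigma_0\mathbf{Id}$, the adaptive squared Euclidean risk for $b(x_0)$ is given in [21] as $D^2(\log T/T)^{1-\theta}$, where

$$
D=\frac{\sqrt d\,c_\beta L^\theta}{\rho_b(x_0)}\big(2\theta\sigma_0^2\rho_b(x_0)\big)^{(1-\theta)/2}.
$$

We prove matching upper and lower bounds in which $D^2$ is replaced by

$$
D_*^2=\frac{\min\{d,\kappa\}^{\theta}}{d^2}\,D^2,\qquad \kappa=\Big(\frac{\sigma_0^2L'}{2L}\Big)^2. \tag{1.3}
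$$

For $d\ge2$ the risk is thus divided by more than $d$. For the radius $L'=2L/\sigma_0^2$ used in the lower bound proof of [21], it is divided by exactly $d^2$. In particular, the constant of [21] is not optimal when $d\ge2$. Remark 2 identifies the step of the lower bound argument which fails.

Formula (1.3) is a special case of our result, which extends [21] in three further ways.

* Reversibility is not assumed. The classes are also indexed by the size of the stationary probability current, and the estimator adapts to it at no cost.
* The loss is $N^p$, for any $p\ge1$ and any seminorm $N$. The estimator does not depend on $N$.
* One polynomial bound on the strong mixing coefficients replaces the three ergodicity assumptions above.

The logarithmic price of pointwise adaptation was found by Lepski [15]; see also Brown and Low [3]. Exact constants in Gaussian white noise are due to Lepski and Spokoiny [16], Tsybakov [22] and Klemelä and Tsybakov [13, 14], and those for densities to Butucea [4]. For scalar diffusions, Spokoiny [19] studies pointwise adaptation, Dalalyan [6] sharp $L^2$ adaptation, and Galtchouk and Pergamenshchikov [11] pointwise efficiency. Sharp multivariate $L^2$ estimation is the subject of Strauch [20]. Later multivariate work, such as Nickl and Ray [17], Aeckerle-Willems and Strauch [1], Dexheimer [9] and Huang [12], gives rates for drifts which need not be gradients. We know of no later result on exact pointwise constants for $d\ge2$.

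We take two ideas from this literature: the two-point argument for the lower bound [3, 15, 22], and the description of the constant by an optimal recovery problem [10, 13]. The estimator is different. In [4, 14, 21, 22] the kernel is tailored to each class, and estimators are compared at the point $x_0$. We keep the kernel fixed and compare the estimated vector fields in $L^2$ over a window somewhat wider than the bandwidth. Pooling neighbouring information in this way is familiar from block thresholding, see Cai [5]. Here it ensures that the bias, which inherits every constraint on $g_b$, is almost feasible for the recovery problem. The estimator never has to solve that problem.

*Outline of the paper* Section 2 introduces the classes and the normalizing factor. Sections 3 and 4 state the lower and the upper bound. Section 5 evaluates the constants and Section 6 discusses them. Appendix A contains auxiliary inequalities, and Appendix B the proofs of the two bounds.

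*General definitions and notation* We write $\ell=\log T$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, and $\|Y\|_{(q)}=(\mathbf E|Y|^q)^{1/q}$. The Fourier transform of a scalar or vector function is $\phi_f(\lambda)=\int f(x)\mathrm e^{\mathrm i\lambda^\top x}\mathrm dx$, and its support is called the spectrum of $f$. Let

$$
\eta_\beta^2(f)=(2\pi)^{-d}\int|\lambda|^{2\beta}|\phi_f(\lambda)|^2\,\mathrm d\lambda,\qquad H^\beta=\{f\in L^2:\eta_\beta(f)<\infty\}.
$$

Seminorms $N$ on $\mathbb R^d$ are assumed not to vanish identically.

## 2 Preliminaries

Fix $x_0\in\mathbb R^d$, $p\ge1$, $c_2>0$, $\beta_*>d/2$ and $0<L_*<L^*<\infty$. Let $\beta_T\to\infty$ with $\beta_T=o(\log\log T)$. The index $\nu=(\beta,L,L',L'')$ ranges over

$$
\mathcal B_T=[\beta_*,\beta_T]\times[L_*,L^*]\times[L_*,\infty]\times[0,\infty].
$$

Let $\Pi_T$ be the set of Borel drifts for which (1.1) has a stationary solution with marginal density $\rho_b$, and for which the following two conditions hold.

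**(G)** $|b(x)|\le c_2(1+|x|)$ for all $x$.

**(M)** $\alpha_b(t)\le(\ell/t)^{A}$ for all $t>0$, where $A=10d\lceil p\rceil$.

Here $\alpha_b(t)$ is the supremum of $|\mathbf P_b(B\cap B')-\mathbf P_b(B)\mathbf P_b(B')|$ over $u\ge0$, $B\in\sigma(X_r:r\le u)$ and $B'\in\sigma(X_r:r\ge u+t)$.

The stationary current is $J_b=g_b-\frac12a\nabla\rho_b$. Itô's formula and stationarity give $\operatorname{div}J_b=0$ in the sense of distributions. The reversible case is $J_b=0$. Let $\Sigma_T(\nu)$ consist of all $b\in\Pi_T$ such that $\rho_b\in H^{\beta+1}$, $g_b\in H^\beta$ and

$$
\max_j\eta_\beta(g_b^j)\le L,\qquad\eta_{\beta+1}(\rho_b)\le L',\qquad\eta_\beta(J_b)\le L'',\qquad\rho_b(x_0)\ge\ell^{-2}.
$$

We use the continuous versions of $\rho_b$ and $g_b$, and set $b(x_0)=g_b(x_0)/\rho_b(x_0)$.

Let $\mathcal F(\nu)$ be the set of vector fields $f=\frac12a\nabla u+v$ with $u\in H^{\beta+1}$, $v\in H^\beta$, $\operatorname{div}v=0$ and

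$$
\max_j\eta_\beta(f^j)\le L,\qquad\eta_{\beta+1}(u)\le L',\qquad\eta_\beta(v)\le L''.
$$

Thus $g_b\in\mathcal F(\nu)$ for $b\in\Sigma_T(\nu)$. The recovery constant for a seminorm $N$ is

$$
\omega=\omega(\nu,N)=\sup\big\{N(f(0)):f\in\mathcal F(\nu),\ \|\sigma^{-1}f\|_2\le1\big\}. \tag{2.1}
$$

The effective noise level and the normalizing factor are

$$
\varepsilon=\Big(\frac{p\,\theta\,\rho_b(x_0)\log T}{T}\Big)^{1/2},\qquad\psi=\psi_T(\nu,N,b)=\omega\,\varepsilon^{1-\theta}. \tag{2.2}
$$

For estimators $\check g$ of $g_b(x_0)$ and $\check b$ of $b(x_0)$, define

$$
\mathcal R_T(\check g;\nu,N)=\sup_{b\in\Sigma_T(\nu)}\frac{\mathbf E_bN^p(\check g-g_b(x_0))}{\psi^p},\qquad
\mathcal R'_T(\check b;\nu,N)=\sup_{b\in\Sigma_T(\nu)}\frac{\mathbf E_bN^p(\check b-b(x_0))}{(\psi/\rho_b(x_0))^p}.
$$

**Remark 1** The setting of [21] has $p=2$, $L''=0$ and $\beta_T=(\log\log T)^\delta$ with $0<\delta<1$. We read its spectral gap constant $c_P$ as uniform over the class, which is how the upper bound proof there uses it. The spectral gap inequality gives

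$$
\alpha_b(t)\le\mathrm e^{-t/c_P}\le(Ac_P/t)^A.
$$

For large $T$, the classes in the upper bound of [21] are therefore contained in ours. This remains true if $c_P$ is allowed to grow up to $\ell/A$.

## 3 Lower bound for pointwise estimation

The lower bound holds at every fixed index $\nu$. An estimator which improves on $\psi$ there loses a power of $T$ on smoother classes.

**Theorem 1** *There are drifts $b_{T,0}$ which, for large $T$, belong to $\Sigma_T(\nu')$ for all $\nu'\in\mathcal B_T$ and have the following property. Fix an index $\nu=(\beta,L,L',L'')$, a seminorm $N$ and $c\in(0,1)$. Then there is $\gamma>0$ such that, for all large $T$ and every estimator $\check g$,*

$$
\mathcal R_T(\check g;\nu,N)\le c\quad\Longrightarrow\quad\mathbf E_{b_{T,0}}N^p\big(\check g-g_{b_{T,0}}(x_0)\big)\ge T^{-p/2+\gamma}. \tag{3.1}
$$

*In particular, with $\nu_T=(\beta_T,L,L',L'')$,*

$$
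\liminf_{T\to\infty}\ \inf_{\check g}\ \max\big\{\mathcal R_T(\check g;\nu,N),\ \mathcal R_T(\check g;\nu_T,N)\big\}\ge1. \tag{3.2}
$$

*The same statements hold for estimators of $b(x_0)$, with $\mathcal R'_T$ in place of $\mathcal R_T$.*

The proof is in Appendix B.1. It does not exploit the weakness of (M). Its two drifts are smooth and have spectral gap constants $c_P\le4\log\log T$. For any prescribed $c_1\in(0,c_2]$, they equal $-c_1x$ outside a compact set, so they also satisfy the radial condition of [21].

**Remark 2** In equation (8.1) of [21], the invariant density is perturbed by a function whose $j$-th partial derivative is nonzero and compactly supported, while all its other partial derivatives vanish. For $d\ge2$ there is no such function, since it would depend on $x^j$ alone. A reversible perturbation has to change the other components of the drift too, and this makes it easier to detect. Definition (2.1) includes that cost.

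## 4 Construction of sharp adaptive estimators

Fix a real even Schwartz function $K$ such that $0\le\phi_K\le1$, $\phi_K=1$ on $\{|\lambda|\le1\}$ and $\phi_K=0$ on $\{|\lambda|\ge2\}$. Put $K_h=h^{-d}K(\cdot/h)$ and $\chi=K(\cdot/2)/K(0)$. Then $\chi$ is the characteristic function of a probability density on the unit ball, so $|\chi|\le1=\chi(0)$.

Let $M$ be the largest power of $2$ not exceeding $\ell^{1/(4d)}$. We take $T$ so large that $M\ge2$ and that the grid

$$
\mathcal H=\{2^{-i}:i\in\mathbb N\}\cap\big[T^{-1/d},\,T^{-1/\log\ell}\big]
$$

is nonempty.

*Kernel estimators* For $h>0$, define

$$
\widehat g_h(x)=\frac1T\int_0^TK_h(x-X_t)\,\mathrm dX_t,\qquad\widehat\rho_h=\frac1T\int_0^TK_h(x_0-X_t)\,\mathrm dt,\qquad\overline\rho_h=\widehat\rho_h\vee\ell^{-3}.
$$

The first integral is taken in the Hilbert space of $L^2$ functions with spectrum in $\{|\lambda|\le2/h\}$. In particular, $\widehat g_h$ is smooth.

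*Selection of the bandwidth* Let $\chi_h=\chi((\cdot-x_0)/(Mh))$ and

$$
S_h=\max_{k\in\{h/2,\,h/4,\,\dots,\,h/M\}}\big\|\chi_h\,\sigma^{-1}(\widehat g_k-\widehat g_h)\big\|_2,\qquad z_h=\sqrt{pd\log(1/h)}.
$$

Call $h\in\mathcal H$ *accepted* if

$$
S_h\le z_h\sqrt{\overline\rho_h/T}\qquad\text{and}\qquad|\widehat\rho_{h/2}-\widehat\rho_h|\le\sqrt{\overline\rho_h/(Th^d)}. \tag{4.1}
$$

Let $\widehat h$ be the largest $h\in\mathcal H$ such that all $h'\le h$ in $\mathcal H$ are accepted. If there is none, put $\widehat h=\min\mathcal H$. The estimators are

$$
\widetilde g_T=\widehat g_{\widehat h}(x_0),\qquad\widetilde b_T=\widetilde g_T/\overline\rho_{\widehat h}. \tag{4.2}
$$

They depend only on the path, $\sigma$, $x_0$, $p$ and $K$. The second condition in (4.1) controls the denominator of $\widetilde b_T$.

**Theorem 2** *The estimators (4.2) satisfy*

$$
\limsup_{T\to\infty}\ \sup_{\nu\in\mathcal B_T}\ \sup_N\ \max\big\{\mathcal R_T(\widetilde g_T;\nu,N),\ \mathcal R'_T(\widetilde b_T;\nu,N)\big\}\le1.
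$$

*Hence, by Theorem 1, for every seminorm $N$ and all fixed $L'\in[L_*,\infty]$ and $L''\in[0,\infty]$,*

$$
\lim_{T\to\infty}\ \inf_{\check b}\ \sup_{\beta\in[\beta_*,\beta_T]}\ \sup_{L\in[L_*,L^*]}\mathcal R'_T\big(\check b;(\beta,L,L',L''),N\big)=1,
$$

*and $\widetilde b_T$ attains this limit. The same holds for $\mathcal R_T$ and $\widetilde g_T$.*

The proof is in Appendix B.2.

## 5 Sharp constants for reversible and Kolmogorov diffusions

We now evaluate $\omega$. For comparison, the normalizing factor of [21, (3.3)] for the $j$-th coordinate is (2.2) with $p=2$ and with $\omega$ replaced by

$$
\omega_j^\circ=c_\beta L^\theta a_{jj}^{(1-\theta)/2}.
$$

Below, $\mathrm d\xi$ is the uniform probability measure on the unit sphere $S^{d-1}$. For a probability vector $t=(t_0,\dots,t_d)$, put

$$
\tau_t(\xi)=\frac{4t_0}{L'^2}+\frac1{L^2}\sum_{j=1}^dt_j\,(a\xi)_j^2.
$$

**Theorem 3**

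(a) *Let $L''=0$ and $N(y)=|e^\top y|$ with $e\ne0$. Then*

$$
\omega^2=c_\beta^2\,\min_t\int_{S^{d-1}}\frac{(e^\top a\xi)^2}{(\xi^\top a\xi)^{1-\theta}\,\tau_t(\xi)^\theta}\,\mathrm d\xi. \tag{5.1}
$$

*For a general seminorm, $\omega$ is the supremum of these values over all $e\neq 0$ such that $|e^\top y|\le N(y)$ for every $y$.*

(b) *Let $L''=0$, $N(y)=|y^j|$ and $d\ge2$. Then $\omega<\omega_j^\circ$, for all $a,\beta,L,L'$.*

(c) *Let $L''=0$ and $\sigma=\sigma_0\mathbf{Id}$. Write $\omega^\circ=\omega_j^\circ$ and take $\kappa$ from (1.3). For the Euclidean norm,*

$$
\omega^2=d^{-1}\min\{d,\kappa\}^\theta(\omega^\circ)^2.
$$

*For $N(y)=|y^j|$ and $\kappa\le(d+2)/3$, one has $\omega^2=d^{-1}\kappa^\theta(\omega^\circ)^2$.*

(d) *Let $L'=L''=\infty$ and $\sigma=\sigma_0\mathbf{Id}$. Then $\omega=\omega^\circ$ for $N(y)=|y^j|$, and $\omega^2=d^\theta(\omega^\circ)^2$ for the Euclidean norm.*

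The Euclidean constant of [21] corresponds to $d(\omega^\circ)^2$, so Theorem 2 and part (c) give (1.3).

*Proof* (a) Let $f=\frac12a\nabla u$. With $\xi=\lambda/|\lambda|$, we can write $\phi_f(\lambda)=F(\lambda)\,a\xi$, where $|F|=\frac12|\lambda||\phi_u|$. The smoothness constraints are $Q_i\le1$ for $0\le i\le d$, where $Q_0=\eta^2_{\beta+1}(u)/L'^2$ and $Q_j=\eta_\beta^2(f^j)/L^2$.

Let $\omega_t\ge\omega$ be the value of (2.1) under the single smoothness constraint $\sum t_iQ_i\le1$. The original problem is convex, its value is finite by Lemma 1, and $f=0$ satisfies its constraints strictly. Hence there are Lagrange multipliers $\mu_i\ge0$ such that

$$
e^\top f(0)-\sum_i\mu_i(Q_i-1)\le\omega\qquad\text{whenever }\|\sigma^{-1}f\|_2\le1.
$$

Take $t$ proportional to $\mu$, or arbitrary if $\mu=0$. Then $\omega_t\le\omega$, so $\omega=\min_t\omega_t$.

The two constraints defining $\omega_t$ are

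$$
(2\pi)^{-d}\int\xi^\top a\xi\,|F|^2\,\mathrm d\lambda\le1,\qquad(2\pi)^{-d}\int\tau_t(\xi)|\lambda|^{2\beta}|F|^2\,\mathrm d\lambda\le1.
$$

For $r>0$, the Cauchy–Schwarz inequality gives $\omega_t^2\le(1+r)G(r)$, where

$$
G(r)=(2\pi)^{-d}\int\frac{(e^\top a\xi)^2\,\mathrm d\lambda}{\xi^\top a\xi+r\tau_t(\xi)|\lambda|^{2\beta}}=r^{-\theta}G(1).
$$

Take $r=\theta/(1-\theta)$. In polar coordinates, $(1+r)G(r)$ equals $c_\beta^2$ times the integral in (5.1).

For the reverse inequality, let $F=e^\top a\xi/(\xi^\top a\xi+r\tau_t|\lambda|^{2\beta})$. Then $\phi_f$ is real and even, and $e^\top f(0)=G(r)$. The two constraint integrals equal $G(r)+rG'(r)$ and $-G'(r)$, and both are $(1-\theta)G(r)$. After normalization, this $F$ gives the value $(1+r)G(r)$. To obtain admissible fields, restrict $F$ to $\{\tau_t(\xi)\ge\delta,\ |\lambda|\ge\delta'\}$ and let first $\delta'$ and then $\delta$ tend to $0$. This also covers $G=\infty$; if $\tau_t\equiv0$, both sides are plainly infinite. The statement for general $N$ follows by exchanging two suprema.

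(b) Choose $t_j=1$ in (5.1). This gives

$$
\omega^2\le c_\beta^2L^{2\theta}\int\Big(\frac{(a\xi)_j^2}{\xi^\top a\xi}\Big)^{1-\theta}\mathrm d\xi.
$$

By Cauchy–Schwarz, $(a\xi)_j^2\le a_{jj}\,\xi^\top a\xi$. Equality holds only on the $j$-th axis, which is a null set for $d\ge2$.

(c) For $|e|=1$, formula (5.1) reads

$$
\frac{\omega^2}{(\omega^\circ)^2}=\min_t\int(e^\top\xi)^2\Big(\frac{t_0}\kappa+\sum_jt_j\xi_j^2\Big)^{-\theta}\mathrm d\xi.
$$

The choices $t_0=1$ and $t_1=\dots=t_d=1/d$ bound this by $d^{-1}\min\{d,\kappa\}^\theta$.

Under the probability measure $d\cdot(e^\top\xi)^2\mathrm d\xi$, the mean of $\xi_j^2$ is $(1+2e_j^2)/(d+2)$. Jensen's inequality therefore gives the lower bound

$$
d^{-1}\min\Big\{\kappa,\ \min_j\frac{d+2}{1+2e_j^2}\Big\}^\theta.
$$

Take $e=d^{-1/2}(1,\dots,1)^\top$ for the first claim and a coordinate vector for the second.

(d) Every $f\in H^\beta$ whose spectrum avoids the origin has a decomposition $\frac12a\nabla u+v$ of the required kind. The components can therefore be chosen separately. The scalar version of the calculation in (a) shows that

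$$
|f^j(0)|\le c_\beta\,\eta_\beta(f^j)^\theta\|f^j\|_2^{1-\theta}
$$

is sharp. It remains to maximize $y_j^{1-\theta}$, respectively $\sum_jy_j^{1-\theta}$, over $y_j\ge0$ with $\sum_jy_j\le1$. The maxima are $1$ and $d^\theta$. ∎

## 6 Discussion and extensions

*Interpretation of the constants* For $\sigma=\sigma_0\mathbf{Id}$ and $p=2$, the table lists $\omega^2/(\omega^\circ)^2$.

| | One coordinate | Euclidean norm |
|---|---|---|
| Value in [21] | $1$ | $d$ |
| No structural constraint ($L'=L''=\infty$) | $1$ | $d^\theta$ |
| Reversible, $\kappa\ge d\ge2$ | $<1$, given by (5.1) | $d^{\theta-1}$ |
| Reversible, $\kappa=1$ | $1/d$ | $1/d$ |

Two effects are visible. First, the adaptive risk is the size of the largest perturbation which cannot be detected with a prescribed, polynomially small error probability. All coordinates contribute to detection, so their worst cases cannot occur together. This replaces $d$ by $d^\theta$, even without reversibility.

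Second, a gradient field has only one of $d$ directions available at each frequency. This gives the further factor $\int(e^\top\xi)^2\mathrm d\xi=1/d$. The coordinate constant of [21] turns out to be exact for a larger class than the one considered there, namely the class without structural constraints.

*Scope of the assumptions* Mixing enters the upper bound only through Lemma 3, and we have not tried to minimize the exponent $A$. As in [21], the diffusion matrix is constant. This is what makes $\mathcal F(\nu)$ stable under Fourier multipliers bounded by one. A state-dependent matrix would require commutator estimates and is not treated here.

## Appendix A: Preliminaries

In the appendices, $T$ is large and $N$ is normalized by $\max_{|y|=1}N(y)=1$. Except in Appendix B.1, the constants $C$, the constants implicit in $\lesssim$ and $\asymp$, and all $o(\cdot)$ terms are uniform in $\nu\in\mathcal B_T$, $b\in\Sigma_T(\nu)$, $N$ and the bandwidths. Except in Appendix B.1, we also translate $x_0$ to $0$, which changes only $c_2$.

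**Lemma 1**

(a) *If $\beta\ge\beta_*$ and $f\in H^\beta$ has spectrum in $\{|\lambda|\ge1/h\}$, then $\|f\|_2\le h^\beta\eta_\beta(f)$ and $|f(0)|\lesssim h^{\beta-d/2}\eta_\beta(f)$.*

(b) *If $f=\frac12a\nabla u+v\in\mathcal F(\nu)$, then $|\lambda||\phi_u|+|\phi_v|\lesssim|\phi_f|$. Hence $\eta_{\beta+1}(u)+\eta_\beta(v)\lesssim1$. Moreover, $\|\rho_b\|_\infty+\|\nabla\rho_b\|_\infty\lesssim1$.*

(c) *One has $\omega\asymp1$, and $N(f(0))\le\omega\|\sigma^{-1}f\|_2^{1-\theta}$ for all $f\in\mathcal F(\nu)$.*

*Proof* Part (a) follows from Plancherel's identity and Cauchy–Schwarz, since $2\beta-d\ge2\beta_*-d>0$.

For (b), $\operatorname{div}v=0$ gives $|\lambda^\top\phi_f|=\frac12\lambda^\top a\lambda\,|\phi_u|$, which proves the first claim. For the last one, split $\int(1+|\lambda|)|\phi_{\rho_b}|$ at $|\lambda|=1$. Use $|\phi_{\rho_b}|\le1$ inside and Cauchy–Schwarz outside.

For (c), the map $f\mapsto h^{\beta-d/2}f(\cdot/h)$ preserves $\mathcal F(\nu)$ and multiplies $L^2$ norms by $h^\beta$. This gives the inequality. Splitting at $|\lambda|=1$ gives $|f(0)|\lesssim\|f\|_2+\eta_\beta(f)$, so $\omega\lesssim1$.

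Finally, take $y$ with $|y|=N(y)=1$, and let $u(x)=c\,x^\top a^{-1}y\,\chi(x)$ and $v=0$. The spectrum of $u$ lies in the unit ball, so all Sobolev seminorms are bounded by $L^2$ norms. For a small constant $c>0$ the field is feasible, and $f(0)=cy/2$. Hence $\omega\gtrsim1$. ∎

The next lemma replaces the global norm in Lemma 1(c) by the local one used in (4.1).

**Lemma 2** *If $f\in\mathcal F(\nu)$ has spectrum in $\{|\lambda|\ge1/h\}$, then*

$$
N(f(0))\le\Big(1+\frac{C\beta}M\Big)\,\omega\,\Big(\|\chi_h\sigma^{-1}f\|_2+\frac{Ch^\beta}M\Big)^{1-\theta}+\frac{Ch^{\beta-d/2}}M.
$$

*Proof* Write $f=\frac12a\nabla u+v$. By Lemma 1(b), $u$ and $v$ also have spectrum in $\{|\lambda|\ge1/h\}$. Multiplication by $\chi_h$ is an average of frequency shifts of length at most $1/(Mh)$. For any $F$ with spectrum in $\{|\lambda|\ge1/h\}$ and any $r\ge0$, Minkowski's inequality thus gives

$$
\eta_r(\chi_hF)\le(1+1/M)^r\eta_r(F),\qquad\eta_r(F\,\partial_j\chi_h)\le\frac{(1+1/M)^r}{Mh}\,\eta_r(F). \tag{A.1}
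$$

Both products have spectrum in $\{|\lambda|\ge(1-1/M)/h\}$. Since $\beta_T/M\to0$, we have $(1\pm1/M)^{\pm(\beta+1)}=1+O(\beta/M)$.

Let $P=\mathrm{Id}-\nabla\Delta^{-1}\operatorname{div}$ be the projection onto divergence-free fields. It is an orthogonal projection at each frequency, so it does not increase $\eta_\beta$. Put

$$
f_1=\tfrac12a\nabla(\chi_hu)+P(\chi_hv)=\chi_hf+f_2,\qquad f_2=\tfrac12u\,a\nabla\chi_h-\nabla\Delta^{-1}(v^\top\nabla\chi_h).
$$

We have $\eta_\beta(u)\le h\,\eta_{\beta+1}(u)$, and the symbol of $\nabla\Delta^{-1}$ has modulus at most $2h$ on the relevant frequencies. So (A.1) and Lemma 1(b) give $\eta_\beta(f_2)\lesssim1/M$. By Lemma 1(a),

$$
\|f_2\|_2\lesssim h^\beta/M,\qquad|f_2(0)|\lesssim h^{\beta-d/2}/M.
$$

By (A.1) and $L\ge L_*$, the field $f_1/(1+C\beta/M)$ belongs to $\mathcal F(\nu)$. Apply Lemma 1(c) to it, and use $f(0)=f_1(0)-f_2(0)$. ∎

Localized additive functionals of a diffusion fluctuate less than sums of independent variables, as was exploited by Dalalyan and Reiß [7]. We need a version of this fact for higher moments under (M). Put

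$$
q=4d\lceil p\rceil,\qquad w_r(y)=(1+|y-x_0|/r)^{-d-3}.
$$

**Lemma 3** *Let $b\in\Sigma_T(\nu)$ and $T^{-1/d}\le r\le1$, and let $F$ be measurable with $|F|\le w_r$. Then*

$$
\Big\|\frac1T\int_0^TF(X_t)\,\mathrm dt-\int F\rho_b\Big\|_{(q)}\lesssim\ell\,r^{2/5}\sqrt{r^d/T}.
$$

*Proof* Take a nonnegative $\zeta\in C_c^\infty$ equal to $1$ on the unit ball, and let $V(y)=\zeta(y)(r^2+y_1^2)^{1/2}$. Both $V$ and $\nabla V$ are bounded uniformly in $r$. If $\mathcal L$ is the generator of (1.1), then by (G)

$$
\mathcal LV=\tfrac12a_{11}\,\zeta\,r^2(r^2+y_1^2)^{-3/2}+O(1)\ge\tfrac12a_{11}\,w_r/r-C.
$$

Itô's formula now gives $\mathbf E_b[\int_t^{t+2}w_r(X_u)\,\mathrm du\mid X_s,\ s\le t]\lesssim r$ for every $t$.

Divide $[0,T]$ into $n=\lfloor T\rfloor$ equal intervals, and let $U_i$ be the centred integral of $F(X_t)$ over the $i$-th one. Write the $k$-th power of $\int w_r(X_t)\mathrm dt$ as an integral over ordered times, and condition successively. Since $\int w_r\rho_b\lesssim r^d$, this yields

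$$
\mathbf E_b|U_i|^k\le C_k\,r^ku_0\quad(k\in\mathbb N),\qquad u_0=r^{d-1}.
$$

The tail quantile function $Q(u)=\inf\{x\ge0:\mathbf P_b(|U_1|>x)\le u\}$ therefore satisfies $Q(u)\le C_k\,r\,(u_0/u)^{1/k}$ for every $k$.

We use the following Rosenthal inequality (Rio [18, Theorem 2.2]). Let $(U_i)$ be stationary and centred, with strong mixing coefficients $\alpha_i$, and let $\alpha^{-1}(u)=1+\#\{i\ge1:2\alpha_i>u\}$. For even $q$,

$$
\mathbf E\Big(\sum_{i\le n}U_i\Big)^q\le C_q\big((nI_2)^{q/2}+nI_q\big),\qquad I_j=\int_0^1\alpha^{-1}(u)^{j-1}Q(u)^j\,\mathrm du.
$$

By (M), $\alpha^{-1}(u)\lesssim\ell u^{-1/A}$. For $j\in\{2,q\}$, bound $Q$ with $k=4j$ on $(0,u_0)$ and with $k=1$ on $(u_0,1)$. Since $(j-1)/A\le1/2$ and $(d-1)/A\le1/10$, we obtain

$$
I_j\lesssim\ell^{j-1}r^ju_0^{1-(j-1)/A}\le(\ell r^{-1/10})^{j-1}r^{j+d-1}.
$$

As $r^2\le Tr^{d+1}$, it follows that $\|\sum_iU_i\|_{(q)}\lesssim\ell r^{-1/10}(Tr^{d+1})^{1/2}$. Divide by $T$. ∎

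The last tool is an instance of the method of mixtures; see de la Peña, Klass and Lai [8].

**Lemma 4** *Let $(k_t)$ be a bounded progressively measurable process in a separable Hilbert space $H$. Put $\Gamma=\int_0^Tk_t\otimes k_t\,\mathrm dt$ and $\mathcal M=(\int_0^Tk_t\,\mathrm dW_t^i)_{i\le d}\in H^d$. For all $y,v_1,v_2,\gamma>0$,*

$$
\mathbf P\big(\|\mathcal M\|>y,\ \|\Gamma\|_{\mathrm{op}}\le v_1,\ \operatorname{tr}\Gamma\le v_2\big)\le\exp\Big(\frac{d\,v_2}{2\gamma}-\frac{y^2}{2(v_1+\gamma)}\Big).
$$

*Proof* Suppose first that $\dim H<\infty$. The bracket $B$ of $\mathcal M$ consists of $d$ diagonal copies of $\Gamma$. For each $\zeta\in H^d$,

$$
\mathbf E\exp\big(\langle\zeta,\mathcal M\rangle-\tfrac12\langle\zeta,B\zeta\rangle\big)\le1.
$$

Integrating over $\zeta\sim\mathcal N(0,\gamma^{-1}\mathrm{Id})$ gives

$$
\mathbf E\Big[\det(\mathrm{Id}+B/\gamma)^{-1/2}\exp\big(\tfrac12\langle\mathcal M,(B+\gamma)^{-1}\mathcal M\rangle\big)\Big]\le1.
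$$

Use $\det(\mathrm{Id}+B/\gamma)\le\exp(\operatorname{tr}B/\gamma)$ and Markov's inequality. For general $H$, project onto increasing finite-dimensional subspaces and pass to the limit. Projection increases neither the operator norm nor the trace of $\Gamma$. ∎

## Appendix B: Proofs

### B.1: Lower bound

*Proof (of Theorem 1)*

**(I) The smooth hypothesis.** Let $\varsigma=\log\ell$ and $c_1\in(0,c_2]$. Choose a smooth nondecreasing function $\Upsilon$ which equals $1/\varsigma$ on $[0,1]$ and $2c_1$ on $[2,\infty)$. For $R\ge1$, define

$$
\rho_0(x)\propto\exp\Big(-\int_0^{|\sigma^{-1}x|}r\,\Upsilon(r/R)\,\mathrm dr\Big),\qquad b_0(x)=\tfrac12a\nabla\log\rho_0(x)=-\tfrac12\Upsilon(|\sigma^{-1}x|/R)\,x.
$$

Fix $T$ and let $R\to\infty$. By dominated convergence, $\rho_0$ tends to the $\mathcal N(0,\varsigma a)$ density in every $H^k$. For $k=\lceil\beta_T\rceil+1=o(\varsigma)$, this Gaussian density has squared $H^k$ norm at most

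$$
\int(1+|\lambda|^2)^k\mathrm e^{-\varsigma\lambda^\top a\lambda}\,\mathrm d\lambda\le\int\mathrm e^{-\varsigma\lambda^\top a\lambda/2}\,\mathrm d\lambda\lesssim\varsigma^{-d/2}.
$$

We can thus choose $R=R_T$ such that

$$
\|\rho_0\|_{H^{\beta_T+1}}\to0,\qquad\rho_0(x_0)\asymp\varsigma^{-d/2}. \tag{B.1}
$$

Put $b_{T,0}=b_0$ and $g_0=\frac12a\nabla\rho_0$.

**(II) The perturbed hypothesis.** Choose $\delta\in(0,1/4)$ with $c<(1-4\delta)^p$. There are $u,v\in C_c^\infty$ with $\operatorname{div}v=0$ such that $f=\frac12a\nabla u+v$ satisfies

$$
f\in(1-\delta)\mathcal F(\nu),\qquad\|\sigma^{-1}f\|_2\le1-\delta,\qquad N(f(0))\ge(1-2\delta)\omega.
$$

To see this, multiply an almost extremal field in (2.1) by $1-3\delta/2$, and approximate its two parts in $H^{\beta+1}$ and $H^\beta$. If its part $v$ is zero, keep it so. Otherwise, remove the frequencies of $v$ near $0$ and write $v^j=\sum_k\partial_kV_{jk}$, where

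$$
V_{jk}=\Delta^{-1}(\partial_kv^j-\partial_jv^k)\in H^{\beta+1}.
$$

Approximating $V$ by antisymmetric $C_c^\infty$ matrices preserves $\operatorname{div}v=0$.

Let $\varepsilon$ and $\psi$ be given by (2.2) for $\nu$ and $\rho_0(x_0)$, and put $h=\varepsilon^{1/\beta}=T^{-1/(2\beta)+o(1)}$. Define

$$
u_h=h^{\beta+1-d/2}u\Big(\frac{\cdot-x_0}h\Big),\qquad v_h=h^{\beta-d/2}v\Big(\frac{\cdot-x_0}h\Big),\qquad f_h=\tfrac12a\nabla u_h+v_h.
$$

With $n_T=1+\int u_h\to1$, set

$$
\rho_1=\frac{\rho_0+u_h}{n_T},\qquad g_1=\frac{g_0+f_h}{n_T},\qquad b_1=\frac{g_1}{\rho_1}.
$$

Then $\rho_1/\rho_0\to1$ uniformly. The difference

$$
b_1-b_0=\frac{f_h-b_0u_h}{\rho_0+u_h} \tag{B.2}
$$

is supported within distance $Ch$ of $x_0$ and tends to zero uniformly. So both drifts satisfy (G), and for each $T$ they are smooth with bounded derivatives. Their currents, $0$ and $v_h/n_T$, are divergence-free. Hence $\rho_i$ is invariant for $b_i$. We write $\mathbf P_i$ and $\mathbf E_i$ for the stationary laws and expectations.

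It remains to check (M). In the coordinates $\sigma^{-1}x$, the Hessian of $-\log\rho_0$ is at least $\varsigma^{-1}\mathbf{Id}$. The Bakry–Émery criterion and the bounded perturbation principle (see [2]) give

$$
\operatorname{Var}_{\rho_i}(F)\le2\varsigma\int\nabla F^\top a\nabla F\,\rho_i,\qquad i=0,1.
$$

For $F\in C_c^\infty$, the transition semigroup, whether reversible or not, satisfies

$$
\frac{\mathrm d}{\mathrm dt}\operatorname{Var}_{\rho_i}(P_tF)=-\int(\nabla P_tF)^\top a\nabla P_tF\,\rho_i.
$$

So $P_t$ contracts centred $L^2(\rho_i)$ functions by the factor $\mathrm e^{-t/(4\varsigma)}$, and (M) follows as in Remark 1.

The rescaling leaves the Sobolev seminorms of $u$, $v$ and $f$ unchanged. Together with (B.1), this shows that $b_1\in\Sigma_T(\nu)$ and that $b_0\in\Sigma_T(\nu')$ for all $\nu'\in\mathcal B_T$. Moreover, $\psi_T(\nu,N,b_1)=(1+o(1))\psi$, and

$$
g_1(x_0)-g_0(x_0)\quad\text{and}\quad\rho_0(x_0)\big(b_1(x_0)-b_0(x_0)\big)\quad\text{both equal}\quad\varepsilon^{1-\theta}(f(0)+o(1)). \tag{B.3}
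$$

**(III) The likelihood ratio.** By Girsanov's theorem, under $\mathbf P_1$,

$$
\log\frac{\mathrm d\mathbf P_0}{\mathrm d\mathbf P_1}=\log\frac{\rho_0}{\rho_1}(X_0)-\mathcal M_T-\tfrac12\langle\mathcal M\rangle_T,\qquad\mathcal M_T=\int_0^T\big(\sigma^{-1}(b_1-b_0)(X_t)\big)^\top\mathrm dW_t.
$$

By (B.2),

$$
\mathbf E_1\langle\mathcal M\rangle_T=(1+o(1))\frac{T\varepsilon^2\|\sigma^{-1}f\|_2^2}{\rho_0(x_0)}\le(1+o(1))(1-\delta)^2p\theta\ell.
$$

In particular, $\mathcal M_T=O_{\mathbf P_1}(\sqrt\ell)$. Also, $T|\sigma^{-1}(b_1-b_0)|^2\le\ell^Ch^{-d}w_h$ and $Th^d\ge1$. Lemma 3 therefore gives

$$
\|\langle\mathcal M\rangle_T-\mathbf E_1\langle\mathcal M\rangle_T\|_{(q)}\le\ell^Ch^{2/5}\to0.
$$

Consequently,

$$
\mathbf P_1\big(\mathrm d\mathbf P_0/\mathrm d\mathbf P_1\ge T^{-(1-\delta)p\theta/2}\big)\to1. \tag{B.4}
$$

**(IV) Conclusion.** Suppose that $\mathcal R_T(\check g;\nu,N)\le c$. By Markov's inequality, the event

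$$
\{N(\check g-g_1(x_0))\le(1-4\delta)\psi\}
$$

has $\mathbf P_1$-probability at least $1-c(1-4\delta)^{-p}-o(1)$, which is bounded away from zero. On this event, (B.3) gives $N(\check g-g_0(x_0))\ge\delta\psi$. Intersect it with the event in (B.4) and change the measure:

$$
\mathbf E_0N^p(\check g-g_0(x_0))\gtrsim\psi^p\,T^{-(1-\delta)p\theta/2}=T^{-p/2+\delta p\theta/2+o(1)}.
$$

This is (3.1) with $\gamma=\delta p\theta/3$. Since $\psi_T(\nu_T,N,b_0)^p=T^{-p/2+o(1)}$, (3.2) follows. For $b(x_0)$, use the second expression in (B.3) and replace $\psi$ by $\psi/\rho_0(x_0)$. ∎

### B.2: Upper bound

Let $b\in\Sigma_T(\nu)$, and drop the index $b$. Put $g_h=K_h*g$, $\rho_h=K_h*\rho$ and $s=\sqrt{\rho(0)/T}$. Define the stochastic errors

$$
Y_h=|\widehat g_h(0)-g_h(0)|+|\widehat\rho_h-\rho_h(0)|,\qquad Z_h=\max_{k\in\{h/2,\dots,h/M\}}\big\|\chi_h\sigma^{-1}(\widehat g_k-\widehat g_h-g_k+g_h)\big\|_2,
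$$

and the event

$$
\Omega=\big\{|\widehat\rho_h/\rho(0)-1|\le1/\ell\ \text{ for all }h\in\mathcal H\big\}.
$$

We have $|\mathcal H|\lesssim\ell$, and $Th^d\ge1$ for $h\in\mathcal H$. Since $h\le\exp(-\ell/\log\ell)$, any fixed positive power of $h$ absorbs any fixed power of $\ell$, $M$ or $1/\rho(0)$.

**Lemma 5** (Stochastic errors) *Uniformly in $h\in\mathcal H$:*

(a) *$\|\widehat\rho_k-\rho_k(0)\|_{(q)}\le h^{1/3}sh^{-d/2}$ for $k\in\{h/2,h\}$, and $\mathbf P(\Omega^{\mathrm c})\le T^{-3p/2}$.*

(b) *$\|Y_h\|_{(q)}\lesssim sh^{-d/2}$ and $\mathbf P(Y_h>\ell sh^{-d/2})\lesssim h^{pd}$.*

(c) *$\mathbf P(Z_h>sz)\lesssim\exp(C\ell^{3/4}-z^2/2)+h^{pd}$ for $1\le z\le\sqrt{p\ell}$.*

*Proof* We use Markov's inequality in the form

$$
\|U\|_{(q)}\le h^{1/3}x\quad\Longrightarrow\quad\mathbf P(|U|>x)\le h^{4pd/3}. \tag{B.5}
$$

(a) Since $|K_k|\lesssim h^{-d}w_h$, Lemma 3 bounds the norm by $C\ell h^{2/5}(Th^d)^{-1/2}$. This is at most $h^{1/3}sh^{-d/2}$, and it is also at most $C\ell T^{-2/(5d)}$. By Lemma 1(b), $|\rho_h(0)-\rho(0)|\lesssim h$. Markov's inequality and a union bound give $\mathbf P(\Omega^{\mathrm c})\le\ell^CT^{-8p/5}$.

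(b) By (G), $|K_hb|\lesssim h^{-d}w_h$. So the centred drift part of $\widehat g_h(0)$ obeys the bound in (a).

The martingale part is $T^{-1}\sigma\int_0^TK_h(X_t)\mathrm dW_t$. The variable $B_h=T^{-1}\int_0^TK_h^2(X_t)\mathrm dt$ has mean $\lesssim\rho(0)h^{-d}$. By Lemma 3,

$$
\|B_h-\mathbf EB_h\|_{(q)}\le h^{1/3}\rho(0)h^{-d}.
$$

The Burkholder–Davis–Gundy inequality now gives the moment bound. By (B.5), $B_h\lesssim\rho(0)h^{-d}$ outside an event of probability at most $h^{pd}$. On $\{B_h\lesssim\rho(0)h^{-d}\}$, the exponential inequality for continuous martingales bounds the remaining tail probability by $C\exp(-\ell^2/C)\le h^{pd}$.

(c) Fix $k$, and let $G_y(x)=\chi_h(x)(K_k-K_h)(x-y)$. Since $K$ and $\chi$ are Schwartz functions and $1+|y|/h\le(1+|x|/h)(1+|x-y|/h)$,

$$
|G_y(x)|\le\ell^Ch^{-d}w_h(x)\,w_h(y)^2. \tag{B.6}
$$

The field in the definition of $Z_h$ equals $U+T^{-1/2}\mathcal M$, where

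$$
U=\frac1T\int_0^TG_{X_t}\sigma^{-1}b(X_t)\,\mathrm dt-\int G_y\,\sigma^{-1}g(y)\,\mathrm dy,\qquad\mathcal M=\frac1{\sqrt T}\int_0^TG_{X_t}\,\mathrm dW_t.
$$

Apply Lemma 3 for each $x$, and then Minkowski's integral inequality. This gives

$$
\big\|\,\|U\|_2\big\|_{(q)}\le\ell^Ch^{2/5}T^{-1/2}\le h^{1/3}s.
$$

Next consider the following operators on $L^2(\mathbb R^d)$:

$$
\Gamma=\frac1T\int_0^TG_{X_t}\otimes G_{X_t}\,\mathrm dt,\qquad\Gamma_0=\int G_y\otimes G_y\,\mathrm dy.
$$

Both $\chi_h$ and the Fourier transform of $K_k-K_h$ are bounded by $1$ in modulus. Hence

$$
\|\Gamma_0\|_{\mathrm{op}}\le1,\qquad\operatorname{tr}\Gamma_0=\|\chi_h\|_2^2\,\|K_k-K_h\|_2^2\lesssim M^{2d}\le\sqrt\ell.
$$

By (B.6) and Lemma 1(b), the trace norm of $\mathbf E\Gamma-\rho(0)\Gamma_0$ is at most

$$
\int\|G_y\|_2^2\,|\rho(y)-\rho(0)|\,\mathrm dy\le\ell^Ch.
$$

Now apply Lemma 3 to $y\mapsto G_y(x)G_y(x')$, followed by Minkowski's inequality in $(x,x')$. Apply it also to $y\mapsto\|G_y\|_2^2$. With $\|\cdot\|_{\mathrm{HS}}$ the Hilbert–Schmidt norm, we get

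$$
\big\|\,\|\Gamma-\mathbf E\Gamma\|_{\mathrm{HS}}\big\|_{(q)}+\|\operatorname{tr}\Gamma-\mathbf E\operatorname{tr}\Gamma\|_{(q)}\le\ell^Ch^{2/5}(Th^d)^{-1/2}\le h^{1/3}\frac{\rho(0)}{2\ell}.
$$

By (B.5), outside an event of probability $\lesssim h^{4pd/3}$,

$$
\|U\|_2\le s,\qquad\|\Gamma\|_{\mathrm{op}}\le(1+1/\ell)\rho(0),\qquad\operatorname{tr}\Gamma\le C\sqrt\ell\,\rho(0).
$$

Apply Lemma 4 with $\gamma=\ell^{-1/4}\rho(0)$ and $y=(z-1)\sqrt{\rho(0)}$. The remaining probability is at most

$$
\exp\Big(C\ell^{3/4}-\frac{(z-1)^2}{2(1+2\ell^{-1/4})}\Big)\le\exp\big(C'\ell^{3/4}-z^2/2\big).
$$

A union bound over the $\log_2M$ values of $k$ completes the proof. ∎

*Proof (of Theorem 2)* Put

$$
h_*=\varepsilon^{1/\beta},\qquad\varphi=\varepsilon^{1-\theta}=\varepsilon h_*^{-d/2}=h_*^{\beta-d/2},\qquad m=M^{1/(2\beta_T)}.
$$

Then $\psi=\omega\varphi\asymp\varphi$. Also $m\to\infty$, because $\beta_T=o(\log\ell)$. Let $h_-$ and $h_+$ be the largest integer powers of $2$ not exceeding $\ell^{-1/(4\beta)}h_*$ and $mh_*$, respectively.

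For $h\in[h_-,h_+]$ we have $\log(1/h)=\ell/(2\beta)+O(\log\ell)$. Therefore

$$
h_\pm\in\mathcal H,\qquad sz_h=(1+o(1))\,\varepsilon\quad\text{for }h\in[h_-,h_+]. \tag{B.7}
$$

Using $\varepsilon/s=\sqrt{p\theta\ell}\ge\sqrt{\ell/\log\ell}$ and $\beta\ge\beta_*>d/2$, the definitions also give

$$
sh_-^{-d/2}+h_-^{\beta-d/2}+(h_+/M)^{\beta-d/2}+\varepsilon h_+^{-d/2}=o(\varphi), \tag{B.8}
$$

$$
h_+^\beta\le\sqrt M\,\varepsilon,\qquad h_+^{\beta-d/2}\le\sqrt M\,\varphi,\qquad\varphi\ge s\exp\Big(\frac\ell{2\log\ell}\Big). \tag{B.9}
$$

For $k<h$, the fields $g-g_h$ and $g_k-g_h$ are obtained from $g$ by real even Fourier multipliers. These are bounded by $1$ in modulus and vanish on $\{|\lambda|\le1/h\}$. So both fields belong to $\mathcal F(\nu)$, and Lemma 1 gives

$$
\|g_k-g_h\|_2\lesssim h^\beta,\qquad|g(0)-g_h(0)|\lesssim h^{\beta-d/2},\qquad|\rho(0)-\rho_h(0)|\lesssim h^{\beta+1-d/2}. \tag{B.10}
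$$

Let $E$ be the event that every $h\le h_-$ in $\mathcal H$ is accepted. Steps (I) and (II) prove that

$$
\big\|N(\widetilde g_T-g(0))\mathbb 1_\Omega\big\|_{(p)}\le(1+o(1))\psi,\qquad\big\|(\widehat\rho_{\widehat h}-\rho(0))\mathbb 1_\Omega\big\|_{(p)}=o(\varphi). \tag{B.11}
$$

**(I) The event $\Omega\cap E^{\mathrm c}$.** For $h\le h_-$ in $\mathcal H$, let $R_h$ be the event that $\Omega$ holds and $h$ is not accepted. By (B.10),

$$
S_h\le Z_h+C\ell^{-1/4}\varepsilon\le Z_h+C\ell^{1/4}s.
$$

On $\Omega$, the first condition in (4.1) can thus fail only if $Z_h>s(z_h-C\ell^{1/4})$. Here $\sqrt{\ell/\log\ell}\le z_h\le\sqrt{p\ell}$ and $\exp(-z_h^2/2)=h^{pd/2}$, so Lemma 5(c) applies.

For the second condition, (B.10) gives $|\rho_{h/2}(0)-\rho_h(0)|\lesssim h\,\varepsilon h^{-d/2}=o(sh^{-d/2})$. By Lemma 5(a), it fails on $\Omega$ with probability $\lesssim h^{pd}$. Altogether,

$$
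\mathbf P(R_h)\lesssim\exp(C\ell^{3/4})\,h^{pd/2}.
$$

For $k\in\{h/2,h\}\cap\mathcal H$, Lemma 5(b) and Cauchy–Schwarz give

$$
\mathbf E[Y_k^p\mathbb 1_{R_h}]\le(\ell sk^{-d/2})^p\,\mathbf P(R_h)+\|Y_k\|_{(2p)}^p\,\mathbf P(Y_k>\ell sk^{-d/2})^{1/2}\lesssim s^p\exp(C\ell^{3/4}).
$$

If $h$ is the smallest bandwidth which is not accepted, then $\widehat h\in\{h/2,h\}$. Summing over $h$ and using (B.9),

$$
\mathbf E[Y_{\widehat h}^p\mathbb 1_{\Omega\cap E^{\mathrm c}}]\lesssim\ell\,s^p\exp(C\ell^{3/4})=o(\varphi^p).
$$

On $E^{\mathrm c}$ we have $\widehat h\le h_-$, so both biases are $o(\varphi)$ by (B.8) and (B.10). The event $\Omega\cap E^{\mathrm c}$ therefore contributes $o(\varphi)$ to each norm in (B.11).

**(II) The event $\Omega\cap E$.** Now $\widehat h\ge h_-$, and all bandwidths up to $\widehat h$ are accepted. Put $h_1=\min\{\widehat h,h_+\}$ and $f=g_{h_1}-g_{h_1/M}$. Then

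$$
\widetilde g_T-g(0)=\big(\widehat g_{\widehat h}-\widehat g_{h_1}\big)(0)+\big(\widehat g_{h_1}-g_{h_1}\big)(0)+\big(g_{h_1/M}-g\big)(0)+f(0). \tag{B.12}
$$

The first term vanishes unless $\widehat h>h_+$. The field $\chi_h(\widehat g_{h/2}-\widehat g_h)$ has spectrum in $\{|\lambda|\le5/h\}$. Fourier inversion and Cauchy–Schwarz therefore give $|\widehat g_{h/2}(0)-\widehat g_h(0)|\lesssim h^{-d/2}S_h$. By (4.1), (B.7) and (B.8), the first term is bounded by

$$
C\sum_{h\in\mathcal H,\ h>h_+}sz_hh^{-d/2}\lesssim\varepsilon h_+^{-d/2}=o(\varphi).
$$

The second term is at most $\sum_{h\in\mathcal H,\,h\ge h_-}Y_h$ in modulus. By Lemma 5(b), this sum has $L^p$ norm $\lesssim sh_-^{-d/2}=o(\varphi)$. The third term is $o(\varphi)$ by (B.8) and (B.10).

The last term determines the constant. Let $E'=\{\max_{h\in\mathcal H}Z_h\le\ell^{2/5}s\}$. Since $h_1$ is accepted, (B.7) shows that on $\Omega\cap E\cap E'$,

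$$
\|\chi_{h_1}\sigma^{-1}f\|_2\le S_{h_1}+Z_{h_1}\le(1+o(1))\varepsilon.
$$

The field $f$ belongs to $\mathcal F(\nu)$ and has spectrum in $\{|\lambda|\ge1/h_1\}$. Lemma 2 and (B.9) give

$$
N(f(0))\le(1+o(1))\,\omega\,\big((1+o(1))\varepsilon+C\varepsilon/\sqrt M\big)^{1-\theta}+C\varphi/\sqrt M=(1+o(1))\psi.
$$

Outside $E'$ we still have $|f(0)|\lesssim\sqrt M\varphi$. By Lemma 5(c), the probability that $E'$ fails is smaller than every power of $1/\ell$, so this case contributes $o(\varphi)$. This proves the first part of (B.11).

For the second part, the second condition in (4.1) gives, on $\Omega\cap E$,

$$
|\widehat\rho_{\widehat h}-\rho(0)|\lesssim\sum_{h\in\mathcal H,\ h>h_-}sh^{-d/2}+Y_{h_-}+h_-^{\beta+1-d/2}.
$$

By Lemma 5(b) and (B.8), the right side has $L^p$ norm $o(\varphi)$.

**(III) Conclusion.** On $\Omega$ we have $\overline\rho_{\widehat h}=\widehat\rho_{\widehat h}=(1+o(1))\rho(0)$ and

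$$
\widetilde b_T-b(0)=\frac{\widetilde g_T-g(0)-b(0)\big(\widehat\rho_{\widehat h}-\rho(0)\big)}{\widehat\rho_{\widehat h}}.
$$

Since $|b(0)|\lesssim1$, (B.11) yields

$$
\big\|N(\widetilde b_T-b(0))\mathbb 1_\Omega\big\|_{(p)}\le(1+o(1))\,\psi/\rho(0).
$$

Finally,

$$
\|\widetilde g_T\|_{(2p)}\le\sum_{h\in\mathcal H}\big(|g_h(0)|+\|Y_h\|_{(2p)}\big)\lesssim\ell,\qquad|\widetilde b_T|\le\ell^3|\widetilde g_T|.
$$

By Cauchy–Schwarz and Lemma 5(a), the event $\Omega^{\mathrm c}$ contributes at most $\ell^CT^{-3p/4}=o(\varphi^p)$ to the $p$-th moment of either error. All bounds are uniform in $\nu$, $b$ and $N$, and the theorem follows. ∎
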